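# THE LIMITS OF MONOTONE POLICIES AND INDEXABILITY FOR BIDIRECTIONAL RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glazebrook, Hodge and Kirkbride obtained monotone optimal policies for restless bandits with state-dependent resource consumption under either of two assumptions: skip-free passive dynamics, or a convexity condition which confines the resource charge to an interval $[0,W_1]$. We show how far these can be weakened. Our main setting is their machine model, with independent and identically distributed wear, a concave resource function and a convex cost, which we take to be superlinear. If the wear probabilities satisfy $p_1\ge p_2\ge\cdots$, every such machine is indexable over all nonnegative charges. The converse holds for aperiodic wear which is bounded or whose successive tail probabilities have ratio tending to zero. In particular, Poisson wear guarantees indexability if and only if its mean is at most 2.

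The failure can be extreme. Uniform wear on $\{1,\dots,m\}$ guarantees indexability. Yet, for every $\delta>0$, there is a machine with log-concave wear arbitrarily close to uniform which needs $2^{m-1}$ different optimal policies at charges below $(1+\delta)W_1$. For machines with log-concave wear, evaluating the formula which defines the index is NP-hard. Finally, allowing passive jumps of size two raises the worst-case number of policies needed by a descendant project on $\{0,\dots,N\}$ from at most $N+2$ to exponential in $N$.

*Keywords:* Indexability; Lagrangian relaxation; machine maintenance; monotone policy; parametric optimisation; restless bandit; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B25; 90C31; 68Q17

## 1. Introduction

Whittle [13] approached the allocation of a scarce resource among restless projects by putting a price $W$ on the resource and optimising each project separately. A project is *indexable* if the set of states in which it is optimally left passive grows with $W$. The price at which a state joins that set is its index. Niño-Mora [10] gave sufficient conditions for indexability based on the signs of marginal workloads, and Gast *et al.* [5] gave a fast numerical test. When every activation uses the same amount of resource, maintenance models are well behaved. See Glazebrook *et al.* [7], and also Akbarzadeh and Mahajan [1], who proved that discounted projects which restart on activation are indexable.

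Glazebrook, Hodge and Kirkbride [6] allowed the resource used to depend on the state. They reached indexability through the optimality of monotone policies, which they secured in two ways. The first requires passive evolution to be skip-free and allows arbitrary costs. The second allows jumps but requires a convexity condition. For a machine with a convex cost and a concave resource function, that condition holds on an interval of charges $[0,W_1]$, which may be bounded. Their Corollary 1 asserts indexability on this interval, under a further condition on the wear distribution and the resource function. One might expect the restriction to $[0,W_1]$ to be an artefact of the method, since a machine which restarts on activation is a very simple project.

We show that this depends on the wear distribution, and that the dependence is abrupt. Section 2 sets up the model. In Section 3 we prove that the further condition in [6] is not needed, and that the restriction on $W$ can be removed when $p_1\ge p_2\ge\cdots$. For every other aperiodic light-tailed distribution, the interval $[0,W_1]$ cannot be enlarged by any fixed factor.

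Section 4 contains our main lower bound. It gives machines with nearly uniform, log-concave wear on $\{1,\dots,m\}$ for which every pattern of actions on $\{1,\dots,m-1\}$ is the only optimal one at some charge below $(1+\delta)W_1$. We deduce this, and an NP-hardness result, from the fact that such machines can simulate circuits built from the function $t^+=\max(t,0)$. In Section 5 we show that the skip-free assumption cannot be relaxed by even one step.

Exponential behaviour is familiar in unrestricted parametric linear programming; see Murty [9] and Gärtner *et al.* [4]. Disser and Skutella [3] proved that it is NP-hard to decide whether a parametric linear program ever uses a given variable. Our reduction follows their idea of letting the parameter enumerate candidate solutions. Exponential lower bounds for algorithms on general Markov decision processes appear in [2] and [8]. The iterated tent map which drives our examples is also standard; see Telgarsky [12]. What is new is the appearance of these phenomena in a replacement problem for a random walk, with convex costs, arbitrarily close to a range of charges on which thresholds are optimal. Remark 1 explains the obstacle which such a problem presents.

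## 2. Machines and their optimality equation

The words increasing and decreasing are used in the weak sense. We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb R^+=[0,\infty)$, and $I$ denotes an indicator.

**Definition 1.** A *machine* is a project with state space $\mathbb N$, specified by a triple $(D,\Phi,R)$ as follows.

(i) The *wear* $D$ takes values in $\mathbb N$ and has probability mass function (PMF) $\{p_i\}$, with $p_0<1$. We set $p_i=0$ for $i<0$. The passive action $b$ moves the state from $x$ to $x+D$, and the active action $a$ moves it to $D$. An independent copy of $D$ is used at each step.

(ii) The function $\Phi:\mathbb N\to\mathbb R^+$ is increasing and convex, with $\Phi(0)=0$, $\Phi(x)/x\to\infty$ and $\mathbb E\Phi(x+D)<\infty$ for all $x$. One-step costs are $C^a(x)=\mathbb E\Phi(D)$ and $C^b(x)=\mathbb E\Phi(x+D)-\Phi(x)$.

(iii) Activation in state $x$ consumes $R(x)$ units of resource, where $R:\mathbb N\to\mathbb R^+$ is increasing and concave.

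This is the model of [6, Section 4.4]. We do not require $D$ to have full support, and we add superlinearity so that it is never optimal to abandon a machine.

In problem $P(W)$, where $W\ge0$, each unit of resource costs $W$. We seek a stationary deterministic policy which minimises the long-run average cost from every initial state, and we denote the minimum by $C(W)$. A policy is *monotone* if it is active exactly in the states at or above some threshold. A project is *indexable over* an interval if optimal policies can be chosen for the charges in that interval so that their passive sets increase with $W$.

The convexity requirement of [6, Condition 2] is the following.

**Condition C.** *The function $\Psi_W=\Phi+WR$ is convex.*

Since $R$ is concave, the charges satisfying Condition C form an interval $[0,W_1]$, which is read as $\mathbb R^+$ if $W_1=\infty$. Define
$$r(x)=\mathbb ER(x+D)-R(x),\qquad g_W(x)=C^b(x)+Wr(x)=\mathbb E\Psi_W(x+D)-\Psi_W(x).$$
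The function $r$ is nonnegative and decreasing, and $g_W(x)\to\infty$ as $x\to\infty$.

**Lemma 1.** *For each $W\ge0$ there is exactly one pair $(\lambda,G)$, with $G:\mathbb N\to\mathbb R$ negative outside a finite set, such that*
$$G(x)=\lambda-g_W(x)+\mathbb EG^+(x+D)\quad(x\in\mathbb N),\qquad G(0)=WR(0).\tag{1}$$
*We have $\lambda=C(W)$. Any policy which is passive where $G>0$ and active where $G<0$ is optimal. Conversely, every optimal policy obeys this rule at each state $x$ with $p_x>0$.*

*Proof.* Fix $\lambda$ and write the first equation as
$$G(x)-p_0G^+(x)=\lambda-g_W(x)+\sum_{y>x}p_{y-x}G^+(y).\tag{2}$$
The map $t\mapsto t-p_0t^+$ is an increasing bijection of $\mathbb R$ which preserves signs. By downward induction, any eventually negative solution therefore has the following property:
$$\text{if } g_W>\lambda\text{ on }[x,\infty),\text{ then }G=\lambda-g_W<0\text{ on }[x,\infty).\tag{3}$$
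This specifies $G$ at all large states, and (2) then specifies it uniquely at the others. The same induction shows that $G(0)$ is continuous in $\lambda$ and increases at least as fast as $\lambda$. Hence exactly one $\lambda$ gives $G(0)=WR(0)$.

Put $h=WR-G^+$. For any state and action, let $\Delta$ be the one-step cost, including the resource charge, plus the expected change in $h$, minus $\lambda$. By (1), $\Delta=G^+(x)$ for the active action and $\Delta=(-G(x))^+$ for the passive action. The expected cost $K_T$ of the first $T$ steps of any policy thus satisfies
$$K_T=T\lambda+h(X_0)-\mathbb Eh(X_T)+\sum_{t<T}\mathbb E\Delta_t .$$
As $h$ is bounded below, a policy with $\Delta\equiv0$ has cost rate at most $\lambda$.

For every policy, the form of the costs gives $\mathbb E\Phi(X_T)\le\Phi(X_0)+K_T$. For every $\varepsilon>0$, the function $h-\varepsilon\Phi$ is bounded above. It follows that
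$$(1+\varepsilon)K_T\ge T\lambda+\sum_{t<T}\mathbb E\Delta_t-O(1).\tag{4}$$
Letting $T\to\infty$ and then $\varepsilon\to0$ proves that $\lambda=C(W)$ and that the stated policies are optimal.

Finally, suppose that a policy has $\Delta>0$ at a state $x$ with $p_x>0$. Choose $N$ so that $G\le-1$ on $[N,\infty)$. From any state, with probability at least $(1-p_0)^N$, the policy either activates or reaches $[N,\infty)$ within $N$ steps. A passive action in $[N,\infty)$ has $\Delta\ge1$, and an activation is followed by state $x$ with probability $p_x$. Every block of $N+2$ steps therefore contributes at least a fixed positive amount to the sum in (4), and the policy is not optimal. ∎

When $R(0)=0$ we have $G(0)=0$ and $\lambda=g_W(0)-\mathbb EG^+(D)$. Eliminating $\lambda$ turns (1) into the equivalent system
$$G(x)=g_W(0)-g_W(x)+\sum_{y\ge1}(p_{y-x}-p_y)\,G^+(y),\qquad x\ge1.\tag{5}$$

**Remark 1.** Equation (2) describes an optimal stopping problem. Its coefficients are nonnegative, so its solution is jointly convex in $(W,\lambda)$. Along a straight line in the $(W,\lambda)$-plane, each state therefore enters or leaves $\{G<0\}$ at most twice. Any further oscillation must be produced by the curvature of $\lambda=C(W)$, which is itself produced by the changes of policy. Equation (5) lets us control this feedback: its coefficients are differences of probabilities, and can be negative.

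The next lemma shows that convexity of $\Phi$ places essentially no restriction on the constant terms in (5), even at charges close to $W_1$. Write $s(x)=r(0)-r(x)$, so that $0\le s(x)\le r(0)$.

**Lemma 2.** *Suppose that $\mathbb ED^2<\infty$ and that $R$ is increasing and strictly concave, with $R(0)=0$. Let $\delta>0$ and real numbers $f(1),\dots,f(N)$ be given. There exist $\Phi$ and $W_0\ge1$ such that $(D,\Phi,R)$ is a machine with $W_0+1<(1+\delta)W_1$, and such that, for $W=W_0+w$ with $-W_0\le w\le1$,*
$$g_W(0)-g_W(x)=f(x)+ws(x)\quad(1\le x\le N),\qquad g_W(0)-g_W(x)\le-2\quad(x>N).$$

*Proof.* Choose $M$ with $M\,\mathbb ED^2\ge2+r(0)$ and set $\psi(x)=Mx^2$ for $x>N$. Put $f(0)=0$, and define $\psi(N),\dots,\psi(0)$ in turn by
$$\mathbb E\psi(x+D)-\psi(x)=-f(x).$$
This is possible because $p_0<1$.

Only finitely many second differences of $\psi$ are negative, so $\psi-w_*R$ is convex for some $w_*\ge0$. Choose $W_0\ge1$ with $(1+\delta)(W_0-w_*)>W_0+1$, and let
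$$\Phi(x)=\psi(x)-\psi(0)-W_0R(x)+Kx,$$
where $K$ is large enough that $\Phi(1)>0$. Then $\Psi_W$ is convex for $0\le W\le W_0-w_*$. In particular $\Phi$ is convex, and hence increasing. It has quadratic growth, so we have a machine, and $W_1\ge W_0-w_*$. The stated relations follow from
$$g_W(x)=\mathbb E\psi(x+D)-\psi(x)+wr(x)+K\,\mathbb ED.\qquad∎$$

## 3. Wear distributions which guarantee indexability

### 3.1. Sufficient conditions for indexability

**Condition M.** *The wear distribution satisfies $p_1\ge p_2\ge p_3\ge\cdots$.*

**Theorem 1.** (i) *Every machine is indexable over $[0,W_1]$, with monotone optimal policies.*

(ii) *Under Condition M, every machine is indexable over $\mathbb R^+$.*

*Proof.* At each charge we use the optimal policy with passive set $\{G\ge0\}$. Let $(\lambda,G)$ and $(\lambda',G')$ solve (1) at charges $W<W'$. Write $H=G'-G$ and $(G')^+-G^+=\theta H$, where $\theta$ takes values in $[0,1]$ and vanishes outside a finite set. From (2),
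$$\{1-p_0\theta(x)\}H(x)=e(x)+\sum_{y>x}p_{y-x}\theta(y)H(y),\tag{6}$$
where $e(x)=\lambda'-\lambda-(W'-W)r(x)$ is increasing in $x$. Also $H(0)=(W'-W)R(0)\ge0$. We claim that
$$\text{if }\theta(y)H(y)\le0\text{ for all }y>x,\text{ then }e(x)\ge0.\tag{7}$$
Otherwise $e<0$ on $[0,x]$, and downward induction in (6) gives $H(0)<0$.

For part (i), suppose that $W'\le W_1$. Then $g_W$ is increasing, so (1) and (3) show that $G(x)\ge0$ exactly when $g_W(x)\le\lambda$. The same holds at $W'$, and both policies are monotone. Suppose that $G(x)\ge0>G'(x)$. Then
$$e(x)=\{\lambda'-g_{W'}(x)\}-\{\lambda-g_W(x)\}<0,$$
while $(G')^+$ vanishes above $x$. This contradicts (7), so the passive sets are nested.

For part (ii), we show that $H\ge0$ everywhere. By (6) and (7), $H(x)=e(x)\ge0$ for all large $x$. Suppose that $H$ is negative somewhere, and let $x$ be the largest such state. For $z<x<y$ we have $e(z)\le e(x)$, $p_{y-z}\le p_{y-x}$ and $\theta(y)H(y)\ge0$. Comparing (6) at $z$ and at $x$ gives
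$$\{1-p_0\theta(z)\}H(z)\le\{1-p_0\theta(x)\}H(x)+\sum_{z<y\le x}p_{y-z}\theta(y)H(y).$$
Downward induction now yields $H(0)<0$, which is impossible. ∎

**Remark 2.** Part (i) is [6, Corollary 1], for superlinear costs, without its hypothesis [6, Condition 3]. That hypothesis served to make the resource rate of a monotone policy decrease with its threshold. In fact this always happens. Let $u(z)$ be the expected number of visits to $z$ by the uncontrolled walk started at 0. For threshold $x\ge1$ the resource rate is
$$\frac{R(0)+\sum_{z<x}u(z)r(z)}{\sum_{z<x}u(z)},$$
which decreases with $x$ because $r$ is decreasing. It never exceeds $R(0)+r(0)$, the rate for threshold 0.

### 3.2. Condition M is necessary for light-tailed wear

Write $\bar F_i=\mathbb P(D\ge i)$. Call $D$ *light tailed* if it is bounded or if $\bar F_{i+1}/\bar F_i\to0$. Call it *aperiodic* if its support has greatest common divisor 1.

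**Theorem 2.** *Let $D$ be aperiodic and light tailed, and suppose that Condition M fails. For every $\delta>0$ there is a machine with wear $D$ and $0<W_1<\infty$ which is not indexable over $[0,(1+\delta)W_1]$.*

*Proof.* Let $x$ be the least positive point in the support of $D$. There is a state $y>x$ with
$$d:=p_y-p_{y-x}>0.$$
If $x=1$, this is the failure of Condition M. If $x>1$, take $y$ to be the least support point which is not divisible by $x$. Put $\alpha=1-p_0+p_y$, and note that $\alpha>d$.

We first choose $R$ so that
$$\alpha s(x)<d\,s(y).\tag{8}$$
For $R(z)=\min(z,L)$ we have $s(z)=\bar F_{L-z+1}+\dots+\bar F_L$ when $1\le z\le L$. If $L\ge y$, it follows that $s(x)\le x\bar F_{L-x+1}$ and $s(y)\ge\bar F_{L-x}$. For bounded $D$, (8) holds when $L-x$ is the largest support point. For unbounded $D$, it holds when $L$ is large. Adding a small positive multiple of $1-2^{-z}$ makes $R$ strictly concave and preserves (8).

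Apply Lemma 2 with $N=y$, $f(x)=d$, $f(y)=\alpha$, and $f=-2$ elsewhere. For small $|w|$ we seek a solution of (5) which is positive at $y$ and negative at all positive states other than $x$ and $y$. The equations at $y$ and $x$ then reduce to
$$G(y)=1+\frac{ws(y)-p_xG^+(x)}{\alpha},\qquad G(x)-\kappa G^+(x)=-w\Big\{\frac{d\,s(y)}{\alpha}-s(x)\Big\},$$
where $\kappa=p_0-p_x(1-d/\alpha)<1$.

These equations have a solution in which $G(x)$ has the sign of $-w$, and $(G(x),G(y))\to(0,1)$ as $w\to0$. At every other positive state, (5) gives a value of at most $-1+o(1)$, uniformly in the state. For small $|w|$ we have therefore found the solution of Lemma 1.

Since $p_x>0$, every optimal policy is passive in $x$ at charges just below $W_0$ and active in $x$ at charges just above $W_0$. Indexability over $[0,(1+\delta)W_1]$ fails, and $W_1$ is finite by Theorem 1(i). ∎

### 3.3. Examples

**Example 1.** (*Poisson wear.*) If $D$ is Poisson with mean $\mu>0$, then $p_{i+1}/p_i=\mu/(i+1)$. By Theorems 1 and 2, all machines with this wear are indexable over $\mathbb R^+$ if and only if $\mu\le2$.

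**Example 2.** (*Geometric and uniform wear.*) Condition M holds for geometric wear, which is considered in [6, Remark 7], and for uniform wear on $\{1,\dots,m\}$. In these cases no restriction on the charge is needed.

**Example 3.** (*Two-point wear.*) If $D$ has support $\{1,2\}$, indexability is guaranteed if and only if $p_2\le\frac12$. By Remark 2, the nonindexable machines with $p_2>\frac12$ still have resource rates which decrease with the threshold. The criterion of [6, Theorem 1(i)] is therefore insufficient as soon as one state can be skipped.

## 4. Abandoning Condition M: exponentially many optimal policies

By Example 2, a machine with uniform wear has nested optimal policies. These show at most $m$ patterns of actions on $\{1,\dots,m-1\}$. An arbitrarily small change in the wear distribution can make every pattern necessary.

**Theorem 3.** *Let $m\ge2$ and $\delta>0$. There is a machine with $0<W_1<\infty$ which has the following properties.*

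(i) *The wear has support $\{1,\dots,m\}$, on which its PMF is increasing and concave. It is within total variation distance $\delta$ of the uniform distribution.*

(ii) *For every $A\subseteq\{1,\dots,m-1\}$ there is a charge $W<(1+\delta)W_1$ at which the active set of every optimal policy meets $\{1,\dots,m-1\}$ exactly in $A$.*

(iii) *On $[0,(1+\delta)W_1]$, the function $C(W)$ has at least $2^{m-1}$ linear pieces, and the optimal action in state 1 changes at least $2^{m-2}$ times.*

By (i), the wear is log-concave and so has increasing hazard rate. We obtain the theorem from a general simulation result, which we give first.

### 4.1. Machines simulate circuits

**Definition 2.** A *circuit* of length $m\ge2$ consists of rational numbers $c_1,\dots,c_{m-1}$ and nonnegative rational weights $\beta_1,\dots,\beta_{m-1}$. Its *gates* are the functions
$$y_0(w)=w,\qquad y_k(w)=c_k-\sum_{j<k}\beta_{k-j}\,y_j^+(w),\quad1\le k<m.$$

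**Proposition 1.** *Let a circuit and rational numbers $\delta,\xi>0$ be given. There are a machine satisfying Theorem 3(i) and a charge $W_0$, with $W_0+1<(1+\delta)W_1$, such that the solution of (1) at $W=W_0+w$ has the following properties.*

(i) *If $-W_0\le w\le1$, then $G(x)<0$ for all $x>m$.*

(ii) *If $0\le w\le1$ and $|y_k(w)|\ge\xi$, then $G(m-k)$ has the same sign as $y_k(w)$.*

(iii) *If $y_{m-1}(0)\le-\xi$, then $G(1)<0$ whenever $-W_0\le w\le0$.*

*The construction can be carried out in polynomial time.*

*Proof.* Set $c_0=\beta_m=0$, and let $B\ge1$ bound all the $|c_k|$ and $\beta_i$. We use a small rational number $0<\eta\le1/(6B)$ and put $\gamma=\eta^2$. In this proof, $O(\eta)$ denotes a quantity bounded in modulus by $\eta$ times a fixed polynomial in $m$ and $B$, uniformly in $w$.

*The machine.* For $1\le i\le m$ let
$$q_i=\Big(1+\frac1m\Big)\beta_i+\eta,\qquad p_i=\bar p-q_i\gamma^i,$$
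where $\bar p$ makes the $p_i$ sum to 1. Since $\eta\le q_i\le3B$, each term of the positive sequence $q_i\gamma^i$ is at most half the preceding one. That sequence is therefore decreasing and convex. Also $p_i=1/m+O(\eta)$, so Theorem 3(i) holds for small $\eta$.

Take the increasing, strictly concave resource function
$$R(x)=\frac{\min(x,2m-1)}{p_m}+\gamma^m(1-2^{-x}).$$
Among the states $0,\dots,m$, only $m$ can jump beyond $2m-1$. Hence, for $1\le x\le m$,
$$s(x)=I(x=m)+\gamma^m\sigma(x),\qquad\text{where }\sigma(x)=(1-2^{-x})\,\mathbb E(1-2^{-D})\in[\tfrac14,1].$$
Obtain $\Phi$ and $W_0$ from Lemma 2, with $N=m$ and $f(m-k)=\gamma^kc_k$. For $x>m$ we have $\lambda\le g_W(0)<g_W(x)$, and (i) follows from (3).

*The rescaled equations.* For $0\le k<m$ define
$$Z_k=\gamma^{-k}G(m-k),\qquad Y_k=Z_k+p_{m-k}Z_k^+.$$
Then $Y_k$ has the sign of $G(m-k)$. For $j<k$, the constant $\bar p$ cancels from the coefficient $p_{k-j}-p_{m-j}$ in (5). Dividing (5) at state $m-k$ by $\gamma^k$ therefore gives
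$$\begin{aligned}Y_k={}&c_k+wI(k=0)+w\gamma^{m-k}\sigma(m-k)\\&-\sum_{j<k}\big(q_{k-j}-q_{m-j}\gamma^{m-k}\big)Z_j^+-\sum_{k<j<m}p_{m-j}\gamma^{j-k}Z_j^+.\end{aligned}\tag{9}$$
Each bracket in the first sum is at least $\eta-3B\eta^2>0$. Both sums are thus nonnegative, and $Z_k^+\le Y_k^+\le B+1$ for $-W_0\le w\le1$. It follows that the second sum is $O(\eta)$. Moreover,
$$Z_j^+=\frac{Y_j^+}{1+p_{m-j}},\qquad\frac{q_{k-j}-q_{m-j}\gamma^{m-k}}{1+p_{m-j}}=\beta_{k-j}+O(\eta).$$
Throughout $-W_0\le w\le1$ we therefore have
$$Y_k=c_k+wI(k=0)+w\gamma^{m-k}\sigma(m-k)-\sum_{j<k}\beta_{k-j}Y_j^+ +O(\eta).\tag{10}$$

*Case 1: $0\le w\le1$.* The term involving $\sigma$ is $O(\eta)$. Comparing (10) with Definition 2 gives
$$|Y_k-y_k(w)|\le B\sum_{j<k}|Y_j-y_j(w)|+O(\eta).$$
By induction, $|Y_k-y_k(w)|\le(1+B)^kO(\eta)$. We choose $\eta$ so that the bounds $(1+B)^mO(\eta)$, here and in Case 2, are less than $\xi$. This proves (ii).

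*Case 2: $-W_0\le w\le0$.* If $|w|\gamma>4B$, then (9) gives $Y_{m-1}\le B-|w|\gamma/4<0$.

Suppose instead that $|w|\gamma\le4B$. The term involving $\sigma$ is now $O(\eta)$ for $k\le m-2$, and it is nonpositive for $k=m-1$. By (9), $Y_0^+=0=y_0^+(0)$. The induction of Case 1 gives $|Y_k-y_k(0)|\le(1+B)^kO(\eta)$ for $1\le k\le m-2$, and then
$$Y_{m-1}\le y_{m-1}(0)+(1+B)^mO(\eta).$$
This proves (iii).

We can take $\eta$ to have polynomially many binary digits. Lemma 2 then requires the solution of one triangular rational system and the comparison of $O(m)$ second differences. The construction therefore takes polynomial time. ∎

*Proof of Theorem 3.* We may assume that $\delta$ is rational. Let $n=m-1$, and take $\beta_i=2$ and $c_k=2-2^{1-k}$. For $0\le w\le1$ the gates satisfy
$$y_1=1-2w,\qquad y_{k+1}=2^{-k}-|y_k|,\qquad|y_k|\le2^{1-k}.\tag{11}$$
Consider the points
$$w_l=(l-\tfrac12)2^{-n},\qquad1\le l\le2^n.$$
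At each of them, $y_1,\dots,y_n$ are odd multiples of $2^{-n}$. In particular, $y_n=\pm2^{-n}$. Reading (11) backwards, we see that the signs of $y_1,\dots,y_n$ determine their values, and hence determine $l$. All $2^n$ sign patterns therefore occur.

Apply Proposition 1 with $\xi=2^{-n-2}$. Part (i) of the theorem holds by construction. Part (ii) follows from Lemma 1, because $p_x>0$ for $1\le x\le m$. State $m-1$ is passive at $W_0+w_1$ and active at $W_0+w_{2^n}$, so $W_1$ is finite by Theorem 1(i).

Near each $w_l$, every gate exceeds $\xi$ in modulus. A single policy is thus optimal on a neighbourhood of $W_0+w_l$. Its cost rate is affine in $W$, and it is not optimal at $W_0+w_{l'}$ for any $l'\ne l$. This gives $2^n$ distinct linear pieces of $C(W)$.

Finally, (11) shows that the zeros of $y_1,\dots,y_{n-1}$ are multiples of $2^{1-n}$. Hence $y_n$ is affine, with slope $\pm2$, between $w_{2i-1}$ and $w_{2i}$. Its values at these two points are distinct, so they have opposite signs. The action in state 1 therefore changes at least $2^{n-1}$ times. ∎

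**Remark 3.** By Proposition 1(i), the action is in doubt only in the states $1,\dots,m$ when $W\le W_0+1$. At most $2^m$ policies can be needed on that range, so the construction attains the largest possible number to within a factor of 2.

### 4.2. Evaluating the index formula is NP-hard

The expression which defines the index still has a meaning when indexability fails. Given any family $\{\pi(W),\,W\ge0\}$ of optimal policies, let
$$W(x)=\inf\{W\ge0;\ \pi(W)\text{ is passive in }x\}.$$
One might hope to use this quantity in the heuristics of [6] without checking Condition C.

In the next result, a machine with wear on $\{1,\dots,m\}$ is presented by rational data. These are its PMF, the values of $\Phi$ and $R$ up to $2m$, and coefficients expressing $\Phi$ and $R$ thereafter as linear combinations of $1$, $x$, $x^2$ and $2^{-x}$. The machines of Proposition 1 have this form.

**Theorem 4.** *It is NP-hard to decide, given a machine and a rational number $V$, whether $W(1)<V$. This holds for every choice of optimal policies, even when the wear has an increasing concave PMF on $\{1,\dots,m\}$.*

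*Proof.* We reduce from 3-SAT. Take a formula in $n$ variables. For the moment, allow each pair of gates to have its own nonnegative weight.

Begin with the gates $y_0,\dots,y_n$ used in (11), and add the gates $\bar y_k=1-6\cdot2^ny_k^+$ for $1\le k\le n$. Give the $k$th variable the *value* $2^ny_k^+$, and give its negation the value $\bar y_k^+$. These two values cannot both exceed $\frac16$. For each clause $Q$, add a gate $t_Q$ equal to 1 minus the sum of the values of its literals. The final gate is
$$t=1-4\sum_Qt_Q^+.$$

Suppose that the formula is satisfiable. Choose $w_l$ so that $y_k(w_l)>0$ exactly for the variables which are true in some satisfying assignment. Every true literal then has value at least 1, so $t(w_l)=1$.

Conversely, suppose that $t(w)>-1$ for some $w\in[0,1]$. Then every $t_Q(w)$ is less than $\frac12$, so every clause contains a literal of value greater than $\frac16$. These literals are consistent, and the formula is satisfiable.

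We now put the gates in the form of Definition 2, using a standard Sidon set. Number them $0,\dots,\nu$ in the order introduced, and place gate $i$ at position $k_i=(\nu^2+1)i+i^2$. For $i>j$, dividing $k_i-k_j$ by $\nu^2+1$ gives quotient $i-j$ and remainder $i^2-j^2$. The difference therefore determines the pair. Let $\beta_{k_i-k_j}$ be the weight of gate $j$ in gate $i$, and set all other weights to 0. At unused positions put $c_k=-1$, so that the gates there are always negative and affect nothing. The result is a circuit of length $m=k_\nu+1$ whose last gate is $t$.

Apply Proposition 1 with $\xi=\delta=\frac12$, and set $V=W_0+1$. If the formula is satisfiable, then $G(1)>0$ at some charge below $V$, and so $W(1)<V$. If it is not, parts (ii) and (iii) of the proposition give $G(1)<0$ throughout $[0,V]$, and so $W(1)\ge V$. ∎

**Remark 4.** Theorems 3 and 4 are worst-case statements about a single project. They use exponentially small perturbations and a wear distribution which varies with $m$. We do not know whether a fixed wear distribution can produce exponentially many policies, or what replaces Theorem 2 when the tail is not light.

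## 5. Relaxing skip-free dynamics by one step

We turn to the other route to monotonicity in [6]. A project on $\{0,\dots,N\}$ is *descendant* if it satisfies two requirements.

- The active action never raises the state, and lowers every nonzero state with positive probability.
- The passive action raises each state $x<N$ by one with positive probability, and never by more.

By [6, Proposition 1], the $N+2$ monotone policies then suffice for all costs and all charges. Call a project *2-descendant* if passive upward jumps of size two are also allowed.

**Theorem 5.** *For every $n\ge1$ there is a 2-descendant project, with $N=8n+4$, $R\equiv1$ and no transition longer than 14, for which every family of optimal policies on $0\le W\le2$ has at least $2^n$ members.*

*Proof.* The project climbs through the even states and returns through the odd states, where it computes (11). Let $U_0=1$ and $V_0=3$, and let $U_k=8k-3$ and $V_k=8k+1$ for $1\le k\le n$. The *permitted* actions are listed below, where $1\le k\le n$.

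| State | Action | Next state | Cost |
|---|---|---|---|
| even $x<N$ | $b$ | $x+2$ | $0$ |
| $N$ | $a$ | $U_n$ or $V_n$, equally likely | $0$ |
| $U_k$ | $a$ | $V_{k-1}$ | $4^{-k}$ |
| $U_k$ | $b$ | $U_k+2$ | $4^{-k}$ |
| $U_k+2$ | $a$ | $U_{k-1}$ | $0$ |
| $V_k$ | $b$ | $V_k+2$ with probability $\frac23$, otherwise $V_k$ | $0$ |
| $V_k+2$ | $a$ | $U_{k-1}$ or $V_{k-1}$, equally likely | $0$ |
| $V_0$ | $a$ | $U_0$ | $-1$ |
| $U_0$ | $a$ | $0$ | $0$ |

Every other action has a large cost $K$. It moves $x$ to $(x-1)^+$ if active, and to $\min(x+1,N)$ if passive. Adding a constant to all costs would make them positive without affecting optimality.

Under permitted actions, state 0 is accessible from every state. The average-cost optimality equation restricted to these actions therefore has a solution $(\lambda,h)$; see [11, Section 8.4]. Write $u_k=h(U_k)$ and $v_k=h(V_k)$. Then $v_0=W-1-\lambda+u_0$ and, for $k\ge1$,
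$$u_k=4^{-k}+W-\lambda+\min(v_{k-1},\,u_{k-1}-\lambda),\qquad v_k=W-\tfrac52\lambda+\tfrac12(u_{k-1}+v_{k-1}).$$
The first term in the minimum corresponds to the active action. For $d_k=u_k-v_k-\lambda$, these equations give
$$d_0=1-W,\qquad d_k=4^{-k}-\tfrac12|d_{k-1}|.$$
Comparison with (11) shows that $d_{k-1}=2^{1-k}y_k(W/2)$.

At each charge $W=2w_l$ there is thus a unique policy $\pi_l$ which attains the minima, and it is active in $U_k$ exactly when $y_k(w_l)>0$. These $2^n$ policies show all patterns of actions on $U_1,\dots,U_n$. Choose $K$ so that, at these finitely many charges, every action which is not permitted is strictly worse in the optimality equation. Under each $\pi_l$, state 0 is accessible from every state, and every $U_k$ is accessible from 0.

Now mix each passive transition with a small probability $\varepsilon$ of moving to $\min(x+1,N)$. The project becomes 2-descendant and the accessibility relations are preserved. The gain and the normalised relative values of the unichain policy $\pi_l$ are continuous in $\varepsilon$. For small $\varepsilon$, each $\pi_l$ therefore remains the unique minimiser in the optimality equation at its charge.

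An optimal policy must use minimising actions on each of its recurrent classes. At charge $2w_l$, such a class is then closed under $\pi_l$, so it contains 0 and all the $U_k$. Hence every optimal policy at that charge agrees with $\pi_l$ on $U_1,\dots,U_n$. ∎
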